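\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\DD}{\mathcal D}
\newcommand{\bs}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\convD}{\rightsquigarrow}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Efficient Quasi-Bayesian Inference for Production Frontiers\\ with an Unknown Extreme Value Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a closed-form quasi-posterior for a production frontier that combines a growing number $k$ of top order statistics. For every negative extreme value index $\xi_0$, the resulting estimator is asymptotically minimax among all estimators, and it strictly improves on every equivariant combination of a fixed number of extreme quantiles. We obtain the exact minimax risk over second-order classes when $\xi_0\le-1/2$. We also give a finite-sample bound on the coverage error of posterior quantiles. Up to logarithms, it is $k^{-1/2}$ plus explicit terms for tail misspecification and arbitrary outliers, uniformly across the regular and non-regular ranges of $\xi_0$.
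\end{abstract}

\section{Introduction}

A production frontier gives the largest output attainable from given inputs. Under free disposability, its value at a point is the upper endpoint of a distribution. The difficulty of estimating it depends on the unknown extreme value (EV) index $\xi_0<0$ of that distribution. The problem is regular for $\xi_0>-1/2$ and non-Gaussian for $\xi_0<-1/2$. The standard model, with one input, an increasing frontier and a density that jumps at the frontier, has $\xi_0=-1/2$ exactly.

Liu, Yang and Zhang (2017), henceforth LYZ, combine a fixed number of extreme quantile estimates through a quasi-posterior. Given a consistent estimator of $\xi_0$ and several high-level conditions, they derive the limit of their estimator (their Theorem 4.1). They show that it is optimal among functions of the same first-stage estimates (Theorem 4.2) and deduce that posterior quantiles have correct limiting coverage (Corollary 4.1). They leave open the question of the best estimator overall.

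In this article, the number of order statistics grows and the EV index is integrated out under a fixed prior. We strengthen the results of LYZ in three ways. First, optimality holds among all estimators based on the whole sample, with the exact constant (Theorem \ref{thm:opt}). The limiting risk is strictly smaller than that of LYZ when $\xi_0<-1/2$, and the rate is faster when $\xi_0\ge-1/2$ (Corollary \ref{cor:strict}). Second, the limit statement on coverage is replaced by a finite-sample bound that is uniform in $\xi_0$, including near $-1/2$ (Theorem \ref{thm:cov}). Neither a preliminary estimator of $\xi_0$ nor a high-level condition is needed. Third, the bound holds for samples that contain arbitrary outliers, whereas the theorems of LYZ concern uncontaminated samples. In return, $k$ must grow slowly enough relative to the accuracy of the Pareto approximation. Such sequences exist under the tail assumption of LYZ alone, and Proposition \ref{prop:nec} shows that a faster rate cannot be had without some restriction of this kind.

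Endpoint estimation from a growing number of extremes goes back to Hall (1982); see Daouia, Florens and Simar (2010) for frontiers. Smith (1987) and Peng and Qi (2009) study maximum likelihood in the non-regular range. Hall and Wang (2005) maximize a likelihood modified by a prior and suggest a parametric bootstrap for inference. Wang, Peng, Qi and Xu (2019) derive limit laws of a penalized likelihood estimator for all $\xi_0<0$. The convergence rates below are known from this literature. Our contribution is the coverage bound, and the identification and attainment of the optimal risk when the index is unknown. For location families of known shape, the efficiency of Bayes estimators is classical (Pitman, 1939; Ibragimov and Has'minskii, 1981), and Janssen and Reiss (1988) and Marohn (1994) determine which order statistics are asymptotically sufficient.

The closest result on coverage is by Dombry, Padoan and Rizzelli (2023). They prove a Bernstein--von Mises theorem for the generalized Pareto posterior when $\xi_0>-1/2$. A recent treatment of Bayesian endpoint inference (arXiv:2612.21045) also restricts the index to $(-1/2,0)$. Ghosal (1999) and Chernozhukov and Hong (2004) justify posterior intervals in parametric models whose density jumps, which corresponds to $\xi_0=-1$. M\"uller and Wang (2017) handle an unknown index under fixed-$k$ asymptotics. We know of no earlier coverage theorem for the endpoint posterior that covers all $\xi_0\le-1/2$ with growing $k$ and unknown index. Our proof extracts frequentist coverage from an exact Bayesian identity, an idea familiar from the shrinkage argument of Bickel and Ghosh (1990). Here it is combined with a Lipschitz bound for the posterior as a function of the index. No limit distribution is involved, so the transition at $-1/2$ plays no role.

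Section \ref{sec:setup} describes the model and the posterior. Section \ref{sec:asy} gives the limit of the posterior, and Section \ref{sec:inf} treats optimality and coverage. Section \ref{sec:con} concludes. The Appendix contains the proofs.

We write $\convD$ for weak convergence, $a_\pm=\max(\pm a,0)$ and $a\wedge b=\min(a,b)$. The letters $c$ and $C$ denote positive constants whose values may change from line to line.

\section{Setup}\label{sec:setup}

Let $X$ be a vector of inputs, $Y$ a scalar output and $\psi$ the frontier. Fix an input level $x$.

\begin{ass}\label{a:iid}
The pairs $(X_i,Y_i)$ are i.i.d., $0\le Y_i\le\psi(X_i)$, $\psi$ is nondecreasing and $\PP(X_i\le x)>0$. The target $\theta_0=\psi(x)$ is the upper endpoint of $F(y)=\PP(Y_i\le y\mid X_i\le x)$.
\end{ass}

This description of $\psi(x)$ is due to Cazals, Florens and Simar (2002). We condition throughout on the indicators $1\{X_i\le x\}$ and write $n$ for their sum. The outputs with $X_i\le x$, called the effective sample, are then $n$ independent draws from $F$. Let $d(t)=\theta_0-F^{-1}(1-t)$.

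\begin{ass}\label{a:ev}
$F$ is in the domain of attraction of an EV distribution with index $\xi_0=-\gamma_F<0$.
\end{ass}

This is the tail assumption of LYZ. It is equivalent to regular variation of $d$ at zero with index $\gamma_F$ (de Haan and Ferreira, 2006, Corollary 1.2.10). We measure the distance from an exact power law by
\[
\Delta_F(t)=\sup_{0<v\le v'\le t}\frac{|\log\{d(v')/d(v)\}-\gamma_F\log(v'/v)|}{1+\log(v'/v)}.
\]
By Potter's inequalities (ibid., Proposition B.1.9), Assumption \ref{a:ev} implies $\Delta_F(t)\to0$ as $t\to0$.

The method uses the ranks $r,\dots,k$, where $2\le 2r\le k\le n/3$. Put
\[
\Lambda=\log k,\qquad t_n=(k+k^{2/3})/n .
\]

\begin{ass}\label{a:out}
The observed outputs $Y_{(1)}\ge Y_{(2)}\ge\cdots$ arise from the effective sample by deleting at most $\nu$ values and inserting at most $\nu$ values, where $0\le\nu<r$. These changes may depend on the sample in any way.
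\end{ass}

To define the posterior, treat the excesses over $Y_{(k)}$ as a sample with survival function $(1-y/\sigma)^\alpha$, $\sigma=\theta-Y_{(k)}$, whose $r-1$ largest values are censored. The likelihood is proportional to
\[
\alpha^{k-r}e^{-\alpha S(\theta)}\prod_{i=r}^{k-1}(\theta-Y_{(i)})^{-1},\qquad
S(\theta)=\sum_{i=r}^{k-1}i\log\frac{\theta-Y_{(i+1)}}{\theta-Y_{(i)}} .
\]
Fix $0<\alpha_-<\alpha_+<\infty$. As in LYZ, the prior range must contain the true index in its interior. A flat prior on $(\log\sigma,\log\alpha)$ with $\alpha\in[\alpha_-,\alpha_+]$ gives
\begin{equation}\label{eq:post}
\Pi(d\theta,d\alpha)\propto\alpha^{k-r-1}e^{-\alpha S(\theta)}\prod_{i=r}^{k}(\theta-Y_{(i)})^{-1}\,d\theta\,d\alpha,\qquad\theta>Y_{(r)} .
\end{equation}
The integral over $\alpha$ is an incomplete gamma function, so one-dimensional quadrature suffices for computation.

For a loss $\ell(a)=c_+a_+^p+c_-a_-^p$ with $p\ge1$ and $c_\pm>0$, let
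\[
\hat\theta=\argmin_a\int\ell(a-\theta)\,d\Pi .
\]
This includes the posterior mean and each posterior quantile $\hat\theta(\tau)$, $0<\tau<1$. When one of these is undefined, we set it equal to $Y_{(r)}$.

\section{Asymptotic Properties}\label{sec:asy}

Fix $\gamma\in(1/\alpha_+,1/\alpha_-)$. Let $a_n=d(1/n)$, the order of the error of any fixed extreme quantile, and define
\[
\delta_n=\frac{a_n}{\sqrt{I_k}},\qquad
I_k=\begin{cases}1,&\gamma>1/2,\\ \log k,&\gamma=1/2,\\[2pt]
\dfrac{\gamma^2\,k^{1-2\gamma}}{(1-2\gamma)(1-\gamma)^2},&\gamma<1/2.\end{cases}
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be the partial sums of i.i.d.\ standard exponential variables. For $\gamma>1/2$, let $\Pi_\infty$ be the random distribution on $(-\Gamma_r^\gamma,\infty)$ with density proportional to
\begin{equation}\label{eq:limit}
(z+\Gamma_r^\gamma)^{r/\gamma-1}\lim_{j\to\infty}(1+z\Gamma_j^{-\gamma})^{-j/\gamma}\prod_{i=r+1}^j(1+z\Gamma_i^{-\gamma})^{1/\gamma-1}.
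\end{equation}
The proof below shows that, almost surely, this function is well defined and positive and has all moments. For $\gamma\le1/2$, let $\Pi_\infty$ be the normal distribution with variance one and a standard normal random mean. In both cases put $Z_\infty=\argmin_a\int\ell(a-z)\Pi_\infty(dz)$.

\begin{thm}\label{thm:lim}
Let Assumptions \ref{a:iid}--\ref{a:out} hold with $r$ fixed and $\nu=0$, where $F$ may depend on $n$. Suppose that $k\to\infty$, $|\gamma_F-\gamma|\le k^{-1/3}$ and $\Lambda^6\sqrt k\,\Delta_F(t_n)\to0$. Then the posterior law of $(\theta-\theta_0)/\delta_n$ converges in distribution to $\Pi_\infty$ in the Wasserstein metric of every order, and
\[
(\hat\theta-\theta_0)/\delta_n\convD Z_\infty .
\]
\end{thm}

We note two features. First, the procedure is the same in all three regimes and does not use $\delta_n$. Second, for $\gamma>1/2$ the limit does not depend on how fast $k$ grows. It depends on the whole Poisson sequence $(\Gamma_i)_{i\ge r}$, while the limit in LYZ depends on finitely many of its points.

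\section{Inference}\label{sec:inf}

We begin with optimality. Let $\mathcal T_n$ be the set of all, possibly randomized, estimators that use the whole sample of inputs and outputs, except for the values of the $r-1$ largest outputs in the effective sample. For $r=1$ there is no restriction at all.

\begin{thm}\label{thm:opt}
Fix $r$ and $\gamma\in(1/\alpha_+,1/\alpha_-)$, and let $\nu=0$ and $k\to\infty$. Let $\mathcal P_n$ consist of all laws that satisfy Assumptions \ref{a:iid} and \ref{a:ev}, $|\gamma_F-\gamma|\le k^{-1/3}$, and a given one of the following two conditions.
\begin{enumerate}
\item[(a)] $\Delta_F(t_n)\le e_n$, where $e_n\ge0$ and $\Lambda^6\sqrt k\,e_n\to0$.
\item[(b)] $\Delta_F(t)\le At^\beta$ for all $t\in(0,1)$, where $A,\beta>0$ are fixed. In this case assume that $\gamma\ge1/2$ and $\Lambda^6\sqrt k\,(k/n)^\beta\to0$. If $\gamma=1/2$, assume also that $\log k/\log n\to2\beta/(2\beta+1)$.
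\end{enumerate}
Write $R_{n,m}(\tilde\theta)=\sup_{\mathcal P_n}\EE[\ell\{(\tilde\theta-\theta_0)/\delta_n\}\wedge m]$. Then
\[
\lim_{m\to\infty}\liminf_{n\to\infty}\inf_{\tilde\theta\in\mathcal T_n}R_{n,m}(\tilde\theta)
=\lim_{m\to\infty}\lim_{n\to\infty}R_{n,m}(\hat\theta)=\EE\ell(Z_\infty)<\infty .
\]
\end{thm}

Part (a) applies to every $\gamma$. It says that no other use of the data is better when the power approximation is trusted on the top $k$ observations. In part (b), the tail condition does not refer to $k$. If $\xi_0<-1/2$, the single choice $k=\lceil\log n\rceil$ attains the exact minimax risk for all $A$ and $\beta$ at once. If $\xi_0=-1/2$, the minimax squared error, in the truncated sense above, is
\[
\{1+o(1)\}\,\frac{2\beta+1}{2\beta}\,\frac{a_n^2}{\log n}.
\]

To compare with LYZ, call a measurable function $g$ equivariant if $g(b+b'y)=b+b'g(y)$ for all real $b$ and all $b'>0$. Once their random normalization is undone, the limit in their Theorem 4.1 has the form
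\[
Z_g=g(-\Gamma_r^\gamma,\dots,-\Gamma_L^\gamma)
\]
with $g$ equivariant, where $r$ and $L$ are the smallest and largest ranks they use.

\begin{cor}\label{cor:strict}
In the setting of Theorem \ref{thm:lim}, suppose that $(\tilde\theta-\theta_0)/a_n\convD Z_g$ for some fixed $L\ge r$ and equivariant $g$. If $\gamma>1/2$, then $\EE\ell(Z_g)>\EE\ell(Z_\infty)$. If $\gamma\le1/2$, then $|\tilde\theta-\theta_0|/\delta_n\to\infty$ in probability.
\end{cor}

We turn to confidence intervals. The next result is not asymptotic, and it allows $r$ and $\nu$ to be large.

\begin{thm}\label{thm:cov}
Let $\mathcal G\subset(1/\alpha_+,1/\alpha_-)$ be compact. There is a constant $C$, depending only on $\alpha_\pm$ and $\mathcal G$, such that whenever Assumptions \ref{a:iid}--\ref{a:out} hold with $\gamma_F\in\mathcal G$,
\[
\sup_{0<\tau<1}\bigl|\PP\{\theta_0\le\hat\theta(\tau)\}-\tau\bigr|
\le C(\log k)^6\Bigl\{\frac1{\sqrt k}+\sqrt k\,\Delta_F(t_n)+\frac\nu{\sqrt r}\Bigr\}.
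\]
\end{thm}

We make four remarks. First, $k^{-1/2}$ is the usual coverage error of a posterior quantile under a generic prior in a smooth parametric model (Welch and Peers, 1963). Up to logarithms, whose power we have not optimized, non-regularity does not worsen it. Second, if $\nu=0$ and $\Delta_F(t)\le At^\beta$, the choice $k\asymp n^{\beta/(1+\beta)}$ gives an error $O(n^{-\beta/(2+2\beta)}\log^6n)$. Third, the number of outliers may grow with $n$, and only an upper bound on it is needed to choose $r$.

Fourth, the uniform bound gives monotone confidence bands. Suppose the unconditional coverage error is at most $e$ at each of the points $x_1,\dots,x_G$, with posterior quantiles $\hat\theta_j$. By Bonferroni's inequality and monotonicity of $\psi$, with probability at least $1-\tau-2Ge$,
\[
\max_{x_j\le x'}\hat\theta_j\Bigl(\frac{\tau}{2G}\Bigr)\le\psi(x')\le\min_{x_j\ge x'}\hat\theta_j\Bigl(1-\frac{\tau}{2G}\Bigr)\quad\text{for all }x' .
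\]

For every $F$ satisfying Assumption \ref{a:ev}, the condition $\Lambda^6\sqrt k\Delta_F(t_n)\to0$ holds when $k\to\infty$ slowly enough. How slowly depends on $F$. Since $\delta_n=o(a_n)$ for $\gamma\le1/2$, the following result shows that this dependence cannot be removed.

\begin{prop}\label{prop:nec}
Fix $\gamma>0$. No sequence of estimators satisfies $\tilde\theta-\theta_0=o_p(a_n)$ under every fixed law obeying Assumptions \ref{a:iid} and \ref{a:ev} with $\gamma_F=\gamma$.
\end{prop}

\section{Conclusion}\label{sec:con}

One explicit posterior gives asymptotically minimax frontier estimates and confidence limits with a uniform coverage bound, without knowledge of the EV index. Two questions are not settled here: the exact minimax constant over the class in Theorem \ref{thm:opt}(b) when $\xi_0>-1/2$, and a data-driven choice of $k$ when $\xi_0\ge-1/2$.

\appendix

\section{Three Lemmas on the Posterior}\label{app:lem}

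In the Appendix $k$ is sufficiently large. In this section, constants depend only on $\alpha_\pm$ unless stated otherwise.

A \emph{configuration} is a vector $\bs$ with $0=s_r\le\dots\le s_k=T$. Define
\[
\eps_j=j(s_{j+1}-s_j),\qquad N(s)=r+\#\{i>r:s_i\le s\},\qquad M(s)=N(s)-r-\int_0^sN .
\]
Integrals in $s$ are over $[0,T]$. We write $\int f\,dN=\sum_{i>r}f(s_i)$ and
\[
\int f\,dM=\int f\,dN-\int fN\,ds=f(T)M(T)-\int Mf'\,ds .
\]
For $\gamma\in[1/\alpha_+,1/\alpha_-]$, $h\in\mathbb R$ and $\zeta\in[\log(\alpha_-\gamma),\log(\alpha_+\gamma)]$, put
\[
u=e^h-1,\qquad w(s)=\frac1{1+ue^{-\gamma s}},\qquad\rho=e^\zeta w,\qquad
\LL(h,\zeta)=\int\log\rho\,dN-\int(\rho-1)N\,ds .
\]
Let $\Pi_{\gamma,\bs}$ be the law of $(h,\zeta)$ with density proportional to $e^{\LL}$.

This is the posterior \eqref{eq:post} in new coordinates. Take $\gamma=\gamma_F$, $d_i=\theta_0-Y_{(i)}$ and
\begin{equation}\label{eq:coord}
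s_i=\gamma^{-1}\log(d_i/d_r),\qquad\theta=\theta_0+ud_r,\qquad\alpha=e^\zeta/\gamma .
\end{equation}
Then $\theta-Y_{(i)}=d_i/w(s_i)$, $\alpha S(\theta)=\int\rho N\,ds$ and $dh=d\theta/(\theta-Y_{(r)})$, so $\Pi$ becomes $\Pi_{\gamma,\bs}$.

Call $\bs$ \emph{regular} if
\begin{equation}\label{eq:reg}
\Bigl|\sum_{j=r}^i(\eps_j-1)\Bigr|\le20\Lambda\sqrt i\quad(r\le i<k),\qquad\text{and either }r\ge\Lambda^4\text{ or }s_{r+1}\ge k^{-2}.
\end{equation}
Regular configurations form a convex set. For a regular $\bs$ we have $|M|\le C\Lambda\sqrt N$ and $|\int_0^{s_i}N-(i-r)|\le20\Lambda\sqrt i$. Summation by parts gives $|s_j-s_i-\log(j/i)|\le C\Lambda/\sqrt i$ for $i\le j$. Hence
\[
\tfrac12\le T\le C\Lambda,\qquad N\ge k/2\ \text{on }[T-\tfrac12,T],\qquad k/4\le\int N\,ds\le2k .
\]

The \emph{ideal} configuration is $s_i^\circ=\log(\Gamma_i/\Gamma_r)$. By R\'enyi's representation of order statistics, its $\eps_j$ are i.i.d.\ standard exponential. Chernoff's bound with parameter $1/(2\sqrt i)$ and the inequality $\PP(s^\circ_{r+1}<k^{-2})\le rk^{-2}$ show that, with probability at least $1-1/k$, $\bs^\circ$ satisfies \eqref{eq:reg} even with $10$ in place of $20$.

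Let $\varphi(y)=y-1-\log y$ and
\[
H=\int\varphi(w)N\,ds,\quad K=\int\varphi(\rho)N\,ds,\quad D=k\zeta^2+H,\quad W=\max\{1,w(s_{r+1})\}.
\]
Then $\LL=\int\log\rho\,dM-K$. We shall use that $\varphi(w(s))$ is nonincreasing in $s$, and that
\begin{equation}\label{eq:elem}
w'=\gamma w(1-w),\qquad w(s)\le1+\frac1{\gamma s},\qquad(1-w)^2\le2\max(1,w)\,\varphi(w).
\end{equation}

\begin{lem}\label{lem:conc}
There is a constant $B$ for which the following holds. Let $\bs$ be regular, $\omega=(B\Lambda^3/k)^{1/2}$ and $\DD=\{H\le B\Lambda^3,\ |\zeta|\le\omega\}$.
\begin{enumerate}
\item[(i)] $K\ge cD$ and $\int|M||1-w|\,ds\le C(\Lambda^{3/2}\sqrt H+H/\Lambda+1)$. Also $h_-\le C+CH/r$ and $h_+\le C\Lambda+CH/k$.
\item[(ii)] $\Pi_{\gamma,\bs}$ is proper. For each $q\ge1$ and all $k\ge k_0(q)$,
\[
\int_{\DD^c}(1+|u|)^q(D+W)\,d\Pi_{\gamma,\bs}\le e^{-\Lambda^3}.
\]
\item[(iii)] On $\DD$, the bound $|1-w(s_i)|\le C\Lambda^{3/2}/\sqrt i$ holds for all $i\ge2\Lambda^4$ if $r<\Lambda^4$, and for all $i\ge r$ if $r\ge\Lambda^4$.
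\end{enumerate}
\end{lem}

\begin{proof}
(i) Since $\zeta$ is bounded, $\varphi(w)\le C\{\varphi(\rho)+\zeta^2\}$. Thus $H\le C(K+k\zeta^2)$. The identity
\[
e^{\gamma/4}\{\rho(s)^{-1}-1\}-\{\rho(s-\tfrac14)^{-1}-1\}=(e^{\gamma/4}-1)(e^{-\zeta}-1)
\]
and the bound $(\rho^{-1}-1)^2\wedge1\le C\varphi(\rho)$ give $\zeta^2\le C\{\varphi(\rho(s))+\varphi(\rho(s-\frac14))\}$. Integrating over $[T-\frac14,T]$ yields $k\zeta^2\le CK$. Hence $K\ge cD$.

By \eqref{eq:elem} and the Cauchy--Schwarz inequality,
\[
\int_{k^{-2}}^T|M||1-w|\le C\Lambda\sqrt H\Bigl(\int_{k^{-2}}^T\max(1,w)\Bigr)^{1/2}\le C\Lambda^{3/2}\sqrt H .
\]
Consider the integral over $[0,k^{-2})$. If $s_{r+1}\ge k^{-2}$, then $|M(s)|=rs$ there, and the integral is at most $C$ by \eqref{eq:elem}. If $r\ge\Lambda^4$, use $|M|\le CN/\Lambda$ and $|1-w|\le C\{1+\varphi(w)\}$ to bound it by $C(1+H/\Lambda)$.

For $h<0$, use $\varphi(w)\ge w/2-1$ and $\int_0^{1/2}w=\gamma^{-1}\{\log(e^{\gamma/2}+u)-h\}$ to get $H\ge r(c|h|-C)$. For $h>0$, use $\varphi(w)\ge h-\gamma T-1$.

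(ii) We have $\LL+K=M(T)\{\zeta+\log w(T)\}-\gamma\int M(1-w)\,ds$. Monotonicity gives $k\varphi(w(T))\le4H$, and $|\log w|\le C\{\varphi(w)^{1/2}+\varphi(w)\}$. Together with (i), this shows that
\[
|\LL+K|\le C(\Lambda^{3/2}\sqrt D+D/\Lambda+1),\qquad\text{so}\qquad\LL\le C\Lambda^3-c_1D
\]
for some $c_1>0$. If $|h|,|\zeta|\le1/k$, then $K,D\le1$. The range of $\zeta$ contains $[0,1/k]$ or $[-1/k,0]$, so $\int e^{\LL}\,dh\,d\zeta\ge e^{-C\Lambda^3}$.

Next, $W\le e^{h_-}\wedge\{1+1/(\gamma s_{r+1})\}$. By (i) and \eqref{eq:reg}, $\log W\le C\Lambda+CH/\Lambda^4$. The bounds on $h$ therefore give
\[
(1+|u|)^q(D+W)\le e^{C_q\Lambda+c_1D/4},\qquad\int e^{-c_1D/4}\,dh\,d\zeta\le C\Lambda .
\]
In particular $e^{\LL}$ is integrable. As $D>B\Lambda^3$ off $\DD$, the integral in (ii) is at most $\exp\{(C-c_1B/2)\Lambda^3+C_q\Lambda\}$. Choose $B$ large.

(iii) For $i\ge2\max(r,\Lambda^4)$ we have $\int_0^{s_i}N\ge i/4$. Hence $\varphi(w(s_i))\le4B\Lambda^3/i\le2B/\Lambda$, which gives the bound for these $i$. If $r\ge\Lambda^4$, take $i=2r$. Since $s_{2r}\le1$, we get $|u|\le C\Lambda^{3/2}/\sqrt r=o(1)$, and this covers $r\le i<2r$.
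\end{proof}

For $q\ge1$ and laws $P,P'$ of $(h,\zeta)$, define
\[
\dist_q(P,P')=\sup\Bigl\{\Bigl|\log\frac{\int f\,dP}{\int f\,dP'}\Bigr|:\ 1\le f\le k^q(1+|u|)^q\Bigr\}.
\]
Taking $f=1+1_E$ shows that the total variation distance is at most $2\dist_q$.

\begin{lem}\label{lem:stab}
Let $\bs$ and $\tilde\bs$ be regular, $q\ge1$ and $k\ge k_0(q)$.
\begin{enumerate}
\item[(i)] Let $\gamma,\gamma'$ lie in a compact subinterval of $(1/\alpha_+,1/\alpha_-)$, on which the constants may depend. Then $\dist_q(\Pi_{\gamma,\bs},\Pi_{\gamma',\bs})\le C\Lambda^4|\gamma-\gamma'|+1/k$.
\item[(ii)] Let $\tilde s_i-s_i=y_i-y_r$ for $r\le i\le k$. If $r\ge\Lambda^4$, suppose that $|y_i|\le b/\sqrt i$. If $r<\Lambda^4$, suppose that $|y_i|\le b/\sqrt k$ and $s_{r+1}\wedge\tilde s_{r+1}\ge k^{-1/2}$. Then $\dist_q(\Pi_{\gamma,\bs},\Pi_{\gamma,\tilde\bs})\le C\Lambda^4b$.
\end{enumerate}
\end{lem}

\begin{proof}
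Join the two values of $\gamma$, or of $\bs$, by a segment indexed by $t\in[0,1]$. If the range of $\zeta$ does not depend on $t$, then
\[
\partial_t\log\int f\,d\Pi_t=\frac{\int f\,\partial_t\LL\,d\Pi_t}{\int f\,d\Pi_t}-\int\partial_t\LL\,d\Pi_t .
\]
Suppose that for each $t$,
\begin{equation}\label{eq:path}
|\partial_t\LL|\le\mu\ \text{on }\DD,\qquad|\partial_t\LL|\le C\mu k(D+W)\ \text{everywhere}.
\end{equation}
The bounds in the proof of Lemma \ref{lem:conc}(ii) are uniform in $t$ and justify the differentiation. That lemma then gives $\dist_q(\Pi_0,\Pi_1)\le3\mu$. It remains to check \eqref{eq:path}.

(i) Condition all laws on $|\zeta|\le c$, with $c$ small enough that this interval lies in every range of $\zeta$. By Lemma \ref{lem:conc}(ii), the cost in $\dist_q$ is at most $1/k$. Let $\chi=\partial_\gamma\log w=s(1-w)$. Then
\[
\partial_\gamma\LL=\chi(T)M(T)-\int M\chi'\,ds-\int\chi(\rho-1)N\,ds .
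\]
By \eqref{eq:elem}, $|\chi|\le C\Lambda(|1-w|\wedge1)$ and $|\chi'|=|1-w||1-\gamma sw|\le C\Lambda|1-w|$. So the first term is at most $C\Lambda^2\sqrt H$ in absolute value, and Lemma \ref{lem:conc}(i) bounds the second. Since $|\rho-1|\le C(|\zeta|+|1-w|)$, we have $|\chi(\rho-1)|\le C\Lambda\{\zeta^2+\varphi(w)\}$. In total $|\partial_\gamma\LL|\le C\Lambda(\Lambda^3+D)$, which gives \eqref{eq:path} with $\mu=C\Lambda^4|\gamma-\gamma'|$.

(ii) Write $w_i=w(s_i)$ and $\rho_i=\rho(s_i)$ along the segment. Then $\partial_t\LL=\sum_{i>r}(y_i-y_r)\LL_i$, where
\[
\LL_i=\partial\LL/\partial s_i=\gamma(1-w_i)+(\rho_i-1)-k(\rho_k-1)1\{i=k\}.
\]
Thus $|\partial_t\LL|\le CbkW$ everywhere. Now work on $\DD$. If $r<\Lambda^4$, then $W\le C\sqrt k$. Use this for $i<2\Lambda^4$ and Lemma \ref{lem:conc}(iii) for the other $i$. We obtain $\sum|\LL_i|\le C\Lambda^4\sqrt k$, so $|\partial_t\LL|\le C\Lambda^4b$.

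If $r\ge\Lambda^4$, Lemma \ref{lem:conc}(iii) gives $w\le2$ and $\sum|y_i\LL_i|\le C\Lambda^{5/2}b$. Integration by parts, with $\rho'=\gamma\rho(1-w)$, gives
\[
\sum_{i>r}\LL_i=\gamma\int(1-w)\,dM-\gamma\int(1-w)(\rho-1)N\,ds-r\{\rho(0)-1\}.
\]
By Lemma \ref{lem:conc}(i) and (iii), the first two terms are $O(\Lambda^3)$ and the last is $O(\Lambda^{3/2}\sqrt r)$. Since $|y_r|\le b/\sqrt r$, again $|\partial_t\LL|\le C\Lambda^4b$.
\end{proof}

From now on, realize the ordered effective sample as $\theta_0-d(U_i)$, where $U_i=\Gamma_i/\Gamma_{n+1}$.

\begin{lem}\label{lem:couple}
Let Assumptions \ref{a:iid}--\ref{a:out} hold, $\gamma=\gamma_F\in[1/\alpha_+,1/\alpha_-]$ and $k\ge k_0(q)$. Suppose that $b_n=\sqrt k\Delta_F(t_n)+\nu/\sqrt r\le\Lambda^{-6}$. With probability at least $1-C\Lambda^4/\sqrt k$, the observed configuration $\bs$ in \eqref{eq:coord} and $\bs^\circ$ are both regular, and $\dist_q(\Pi_{\gamma,\bs},\Pi_{\gamma,\bs^\circ})\le C\Lambda^5b_n$.
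\end{lem}

\begin{proof}
The hypothesis gives $\nu\le\sqrt r/2$, and $\nu=0$ if $r<\Lambda^4$. Outside an event of probability $C/k$, the configuration $\bs^\circ$ satisfies \eqref{eq:reg} with constant $10$, and
\[
U_{k+\nu}\le t_n,\qquad U_1/U_{k+\nu}\ge k^{-2},\qquad\max_{j<k+\nu}j\log(U_{j+1}/U_j)\le2\Lambda .
\]
The first of these follows from a binomial tail bound and the others from union bounds. If $r<\Lambda^4$, we also exclude the event $s^\circ_{r+1}<2k^{-1/2}$, whose probability is at most $2\Lambda^4/\sqrt k$.

Let $y_i=\gamma^{-1}\log\{d_i/d(U_k)\}-\log(U_i/U_k)$, so that $s_i-s_i^\circ=y_i-y_r$. Assumption \ref{a:out} gives $d(U_{i-\nu})\le d_i\le d(U_{i+\nu})$. Therefore
\[
|y_i|\le C\Lambda\{\Delta_F(t_n)+\nu/i\}.
\]
With $b=C\Lambda b_n\le1/2$, this is at most $b/\sqrt i$, and at most $b/\sqrt k$ if $\nu=0$. Summation by parts gives $|\sum_{j=r}^ij(y_{j+1}-y_j)|\le4b\sqrt i$. If $r<\Lambda^4$, we also have $s_{r+1}\ge k^{-1/2}$. So $\bs$ is regular and Lemma \ref{lem:stab}(ii) applies.
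\end{proof}

\section{Proof of Theorem \ref{thm:lim}}\label{app:lim}

\textbf{Step 1: reduction.} Let $z=u\Gamma_r^\gamma\sqrt{I_k}$. Since $\Delta_F(t_n)\to0$, we have $d(U_r)/a_n\to\Gamma_r^\gamma$ in probability. Hence $(\theta-\theta_0)/\delta_n=\{1+o_p(1)\}z$. By Lemmas \ref{lem:couple} and \ref{lem:stab}(i), the posterior is within $o_p(1)$ of $\Pi_{\gamma,\bs^\circ}$ in every $\dist_q$. This controls both total variation and the absolute moments of $z$. It is thus enough to prove convergence of the law of $z$ under $\Pi_{\gamma,\bs^\circ}$, and by Lemma \ref{lem:conc}(ii) we may condition on $\DD$.

The claim about $\hat\theta$ then follows from the continuous mapping theorem. Indeed, Wasserstein convergence of order $p$ gives pointwise convergence of the convex posterior risks. The limiting risk has a unique minimizer, by strict convexity if $p>1$, and because $\Pi_\infty$ has a positive density on an interval if $p=1$.

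In Steps 2 and 3, constants may depend on the sequence $(\Gamma_i)$. Extend $N(s)=\#\{i\ge1:\Gamma_i\le\Gamma_re^s\}$ to all $s\ge0$, and fix $\kappa\in(1/2,1)$, with $\kappa<\gamma$ if $\gamma>1/2$. By the law of the iterated logarithm, $N(s)=\Gamma_re^s+O(e^{\kappa s})$ almost surely. Since $|M(s)|=rs$ near zero, \eqref{eq:elem} gives, uniformly in $u>-1$,
\begin{equation}\label{eq:as}
ce^s\le N(s)\le Ce^s,\qquad|M(s)|\max\{1,w(s)\}\le Ce^{\kappa s},\qquad e^T\sim k/\Gamma_r .
\end{equation}
Note also that $1-w=ue^{-\gamma s}w$.

\textbf{Step 2: $\gamma>1/2$.} If $u\ge1$, then $w\le1/2$ for $s\le\gamma^{-1}\log u$. On $\DD$ this range lies in $[0,T]$, by Lemma \ref{lem:conc}(iii). So $H\ge cu_+^{1/\gamma}-C$ and $|u|\le C\Lambda^{3\gamma}$ on $\DD$. Now
\[
\LL(h,\zeta)=\LL(h,0)+\LL(0,\zeta)+(e^\zeta-1)\int(1-w)N\,ds .
\]
Splitting the integral at $s=1$ bounds it by $C(1+H)+C|u|\Lambda k^{(1-\gamma)_+}$. The last term in the display is therefore $o(1)$ uniformly on $\DD$. Hence the marginal density of $h$ is proportional to $\{1+o(1)\}e^{\LL(h,0)}$ on $\{H\le B\Lambda^3\}$, where
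\[
\LL(h,0)=M(T)\log w(T)-\gamma\int M(1-w)\,ds-H .
\]
The first term is $O(|u|k^{\kappa-\gamma})=o(1)$ on $\DD$. For fixed $h$, the other two converge to finite limits by \eqref{eq:as}. Moreover $\int|M||1-w|\le C(1+u_+^{\kappa/\gamma})$, where for $u>0$ we use $1-w\le1\wedge ue^{-\gamma s}$. With Lemma \ref{lem:conc}(i), we get
\[
\LL(h,0)\le C-ch_--cu_+^{1/\gamma}\quad\text{on }\DD .
\]
By dominated convergence, the law of $z$ converges in total variation and with all its moments. To identify the limit, put $g_i=-\log w(s_i)=\log(1+z\Gamma_i^{-\gamma})$. Direct integration gives
\[
\LL(h,0)=\gamma^{-1}(rg_r-kg_k)+(\gamma^{-1}-1)\sum_{i=r+1}^kg_i .
\]
Since $dh=dz/(z+\Gamma_r^\gamma)$, the limit is \eqref{eq:limit}. In this case the convergence holds in probability on the space carrying $(\Gamma_i)$.

\textbf{Step 3: $\gamma\le1/2$.} Let $V=\int e^{-\gamma s}dM$ and $J=\int e^{-2\gamma s}N\,ds$. Then $J\sim\Gamma_r^{2\gamma}\sum_{j\le k}j^{-2\gamma}$, so $J\ge c\Lambda$. By Lemma \ref{lem:conc}(iii), $|u|\le C\Lambda^{3/2}k^{\gamma-1/2}$ on $\DD$.

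The function $R=\log w+ue^{-\gamma s}$ satisfies $R'=-\gamma u^2e^{-2\gamma s}w$, and $|R(T)|\le Cu^2k^{-2\gamma}$ on $\DD$. By \eqref{eq:as} and $\kappa<1$, $\int R\,dM=o(J)u^2$. Hence, uniformly on $\DD$,
\begin{equation}\label{eq:lan}
\LL=\zeta M(T)-uV-K+o(J)u^2 .
\end{equation}
On $\DD$ we have $|u|e^{-\gamma s}\le1$ for $s\ge C\log\Lambda$, and there $\varphi(w)\ge cu^2e^{-2\gamma s}$. Smaller $s$ contribute $o(J)$ to $J$. So Lemma \ref{lem:conc}(i) gives
\begin{equation}\label{eq:quad}
K\ge c(k\zeta^2+Ju^2)\quad\text{on }\DD .
\end{equation}

Below, sums run over $r\le j<k$. We have $M(T)=\sum(1-\eps_j)$, and we claim that
\begin{equation}\label{eq:score}
\Gamma_r^{-\gamma}V=\sum j^{-\gamma}(1-\eps_j)+O_p(1).
\end{equation}
The left side differs from $\sum\Gamma_{j+1}^{-\gamma}(1-\eps_j)$ by at most $\sum\eps_j(\Gamma_j^{-\gamma}-\Gamma_{j+1}^{-\gamma})$, whose terms are $O(j^{-1-\gamma}\log^2j)$ almost surely. Also $\eps_j=j\log(\Gamma_{j+1}/\Gamma_j)$ is independent of $(\Gamma_i)_{i>j}$. The variables $(\Gamma_{j+1}^{-\gamma}-j^{-\gamma})(1-\eps_j)$ are therefore orthogonal, with second moments $O(j^{-1-2\gamma})$. This proves \eqref{eq:score}.

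Put $v=u\Gamma_r^\gamma$. A Taylor expansion of $K$, with $N(s)\sim\Gamma_re^s$, shows that uniformly on bounded sets of $(\sqrt k\zeta,\sqrt Ju)$,
\[
\LL=\sum(\zeta-vj^{-\gamma})(1-\eps_j)-\frac12\sum(\zeta-vj^{-\gamma})^2+o_p(1).
\]
Such sets eventually lie in $\DD$. Since $M(T)/\sqrt k$ and $V/\sqrt J$ are $O_p(1)$, \eqref{eq:lan} and \eqref{eq:quad} give a Gaussian envelope on $\DD$. The Jacobian $dh/du$ is at most $2$ for $u\ge-1/2$, and it tends to one on the bounded sets. The part of $\DD$ with $u<-1/2$ has $|h|\le C\Lambda^3$ and carries a factor $e^{-cJ}$, so it contributes nothing in the limit to any moment of $z$.

Let $m_j$ be $j^{-\gamma}$ minus its average over $r\le j<k$. Then $\sum m_j^2\sim I_k\asymp J$, so the normalized quadratic form above is nondegenerate. Integrating out $\zeta$, the law of $z$ is asymptotically normal, in total variation and in all moments, with variance one and mean $I_k^{-1/2}\sum m_j(\eps_j-1)$. The $m_j$ are bounded and $I_k\to\infty$, so this mean converges weakly to $N(0,1)$ by Lindeberg's theorem.\qed

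\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}

Theorem \ref{thm:lim} applies along every sequence of laws in $\mathcal P_n$. Hence $R_{n,m}(\hat\theta)\to\EE\{\ell(Z_\infty)\wedge m\}$. Since $\hat\theta\in\mathcal T_n$, it remains to prove the lower bound and finiteness.

\textbf{Step 1: a submodel.} Let $k_*=k+k^{2/3}$ in case (a) and $k_*=n^{2\beta/(2\beta+1)}\log^6n$ in case (b). In both cases $k_*\ge k$ eventually and $I_{k_*}\sim I_k$. Put
\[
t_*=k_*/n,\qquad y_*=2-t_*^\gamma,\qquad\omega_*=(\log k_*)^2/\sqrt{k_*}.
\]
Define $F_{\sigma,\alpha}$, with endpoint $\theta_0=y_*+\sigma$, by
\[
F_{\sigma,\alpha}^{-1}(1-t)=\begin{cases}2-t^\gamma,&t\ge t_*,\\ y_*+\sigma\{1-(t/t_*)^{1/\alpha}\},&t<t_*.\end{cases}
\]
Give $(\log\sigma,\log\alpha)$ the uniform prior on the square $\mathcal Q$ defined by $|\log(\sigma/t_*^\gamma)|\le\omega_*$ and $|\log(\alpha\gamma)|\le\omega_*$. Fix the law of $X$. Given $X$, draw $Y$ from $F_{\sigma,\alpha}$ if $X\le x$, and uniformly from $[0,3]$ otherwise. The frontier is then nondecreasing.

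These laws belong to $\mathcal P_n$ for large $n$. Indeed, $|\gamma_F-\gamma|\le C\omega_*\le k^{-1/3}$, and $\Delta_F(t)=0$ for $t\le t_*$. This settles case (a). For $t\ge t_*$ we have $d(t)=t^\gamma+\sigma-t_*^\gamma=t^\gamma e^{O(\omega_*)}$, so $\Delta_F(t)\le C\omega_*$. In case (b), $\omega_*=o(t_*^\beta)$, as required. Finally, $a_n\sim n^{-\gamma}$ uniformly on $\mathcal Q$. By homogeneity of $\ell$, we may replace $\delta_n$ by the constant $\delta_*=n^{-\gamma}/\sqrt{I_k}$.

\textbf{Step 2: the exact posterior.} Let $n_*$ be the number of outputs in the effective sample that exceed $y_*$. It is binomial with mean $k_*$, so $n_*/k_*\to1$ in probability. The law of the inputs, of the positions of the exceedances and of the other outputs does not depend on $(\sigma,\alpha)$.

Let $\Pi_*$ be \eqref{eq:post} with $k$ replaced by $n_*+1$ and $Y_{(k)}$ replaced by $y_*$. The exact posterior, given all data available to $\mathcal T_n$, is $\Pi_*$ conditioned on $\mathcal Q$. Given $(\sigma,\alpha,n_*)$, we can write $d_i=\sigma(\Gamma_i/\Gamma_{n_*+1})^{1/\alpha}$ for $r\le i\le n_*+1$. Thus $\Pi_*$ has the ideal configuration, and $n^\gamma d_r\to\Gamma_r^\gamma$ in probability.

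A draw $(\sigma',\alpha')$ from $\Pi_*$ has $\sigma'/\sigma=1/w(T)$ and $\alpha'/\alpha=e^\zeta$. On $\DD$, both ratios are $1+o(\omega_*)$ by Lemma \ref{lem:conc}(iii). With prior probability tending to one, $(\sigma,\alpha)$ is far enough from the boundary of $\mathcal Q$ that all of $\DD$ lies in $\mathcal Q$. So $\Pi_*(\mathcal Q)\to1$ in probability. By Lemma \ref{lem:stab}(i) and Appendix \ref{app:lim}, the law of $(\theta-\theta_0)/\delta_*$ under $\Pi_*$ converges in distribution to $\Pi_\infty$. The same then holds for the exact posterior in the weak topology.

\textbf{Step 3: the bound.} The loss $\ell_m=\ell\wedge m$ is bounded and Lipschitz, so $P\mapsto\inf_a\int\ell_m(a-z)P(dz)$ is weakly continuous. The minimal Bayes risk, which bounds the minimax risk from below, therefore converges to
\[
\mathcal R_m=\EE\inf_a\int\ell_m(a-z)\Pi_\infty(dz).
\]
As $m\to\infty$, near-minimizers stay bounded because $\ell$ is coercive. Fatou's lemma and monotone convergence give $\mathcal R_m\uparrow\mathcal R=\EE\int\ell(Z_\infty-z)\Pi_\infty(dz)$.

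Suppose that $\tilde\theta\in\mathcal T_n$ and that, in this Bayes model, $(\tilde\theta-\theta_0)/\delta_*\convD Z$ jointly with the posterior. Its Bayes risk under $\ell_m$ equals its expected posterior risk. Letting $n\to\infty$ and then $m\to\infty$ gives
\begin{equation}\label{eq:bayes}
\EE\ell(Z)=\EE\int\ell(Z-z)\Pi_\infty(dz).
\end{equation}
Applying this to the Bayes estimator computed from $\Pi_*$ shows that $\mathcal R=\EE\ell(Z_\infty)$. For $\gamma\le1/2$, $Z_\infty$ is normal, so $\mathcal R<\infty$. For $\gamma>1/2$, comparison with the estimator $Y_{(r)}$ gives $\mathcal R\le\EE\ell(-\Gamma_r^\gamma)<\infty$.\qed

\section{Proof of Corollary \ref{cor:strict}}

By translation equivariance, the zero set of $g$ is Lebesgue null, so $\PP(Z_g=0)=0$. For $\gamma\le1/2$ the claim follows from $\delta_n=o(a_n)$.

Let $\gamma>1/2$. In the Bayes model of Appendix \ref{app:opt}, the normalized error of $g(Y_{(r)},\dots,Y_{(L)})$ is $\{1+o_p(1)\}g(-\Gamma_r^{1/\alpha},\dots,-\Gamma_L^{1/\alpha})$. The argument of $g$ converges in probability, and its law converges in total variation. By Lusin's theorem, the error converges in probability to $Z_g$. So \eqref{eq:bayes} holds for $Z_g$. As $Z_\infty$ is the unique minimizer of the posterior risk and $\EE\ell(Z_\infty)<\infty$, it suffices to rule out $Z_g=Z_\infty$ almost surely.

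If $\gamma=1$, then \eqref{eq:limit} equals $(z+\Gamma_r)^{r-1}e^{-z}$, so $Z_\infty+\Gamma_r$ is a positive constant. But $Z_g+\Gamma_r$ is homogeneous of degree one in $(\Gamma_r,\dots,\Gamma_L)$. It cannot equal a positive constant almost surely.

If $\gamma\ne1$, condition on all $\Gamma_i$ with $i\ne L+1$. This fixes $Z_g$, while $\Gamma_{L+1}$ is uniform on $(\Gamma_L,\Gamma_{L+2})$. Changing $\Gamma_{L+1}$ multiplies \eqref{eq:limit} by a bounded, strictly monotone function $f(z)$. Since $\int\ell'(Z_\infty-z)\,d\Pi_\infty=0$,
\[
\int\ell'(Z_\infty-z)f(z)\,d\Pi_\infty=\int\ell'(Z_\infty-z)\{f(z)-f(Z_\infty)\}\,d\Pi_\infty\ne0,
\]
because the last integrand has a constant strict sign for $z\ne Z_\infty$. So $Z_\infty$ is an injective function of $\Gamma_{L+1}$, and $\PP(Z_\infty=Z_g)=0$.\qed

\section{Proof of Theorem \ref{thm:cov}}

We may assume that $k$ is large and $b_n\le\Lambda^{-6}$, since otherwise the bound is trivial. For $\eta\in[\log\alpha_-,\log\alpha_+]$, write $\Pi^\eta=\Pi_{e^{-\eta},\bs^\circ}$. This law is almost surely proper, because the marginal density of $\theta$ is $O\{(\theta-Y_{(r)})^{r\alpha_--1}\}$ near $Y_{(r)}$ and $O(\theta^{-2})$ at infinity. Define
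\[
P_\eta(\tau)=\PP\{\Pi^\eta(h\le0)\le\tau\},\qquad\eta_0=-\log\gamma_F .
\]
When $\Pi$ is proper, $\theta_0\le\hat\theta(\tau)$ holds exactly when $\Pi(h\le0)\le\tau$. By Lemma \ref{lem:couple}, it suffices to show that
\begin{equation}\label{eq:goal}
\sup_{0<\tau<1}|P_{\eta_0}(\tau)-\tau|\le C\Lambda^4\omega=O(\Lambda^{11/2}/\sqrt k).
\end{equation}

\textbf{Step 1: an exact identity.} Let $h_\tau$ be the $\tau$-quantile of $h$ under $\Pi^\eta$. Define a measure of total mass $\tau$ on the line by
\[
G_\eta(E)=\EE\,\Pi^\eta(\zeta\in E,\ h\le h_\tau).
\]
We claim that for every interval $\mathcal I$ in the range of $\eta$,
\begin{equation}\label{eq:exch}
\int_{\mathcal I}P_\eta(\tau)\,d\eta=\int_{\log\alpha_-}^{\log\alpha_+}G_\eta(\mathcal I-\eta)\,d\eta .
\end{equation}

Consider the exact model with $\alpha=e^\eta$ and observed excesses $E_i=\sigma\{1-(\Gamma_i/\Gamma_k)^{1/\alpha}\}$, $r\le i<k$. Take the joint measure of parameters and data under the prior $d\log\sigma\,d\eta$, and restrict it to the data event $0\le\log E_r\le1$. For given $\eta$ and $(\Gamma_i)$, this confines $\log\sigma$ to an interval of length one. So the restricted measure is finite, and after normalization $\eta$ is uniform and independent of $\bs^\circ$, which keeps its law. The conditional law of $(\sigma,\eta)$ given the data is \eqref{eq:post}.

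Draw $(\sigma',\eta')$ independently from this conditional law. Its coordinates $(h,\zeta)$ relative to $(\sigma,\eta)$ have law $\Pi^\eta$, and $\eta'=\eta+\zeta$. Let $\sigma_\tau$ be the posterior $\tau$-quantile of $\sigma$. The two parameter pairs are exchangeable given the data, so
\[
\PP(\sigma\le\sigma_\tau,\ \eta\in\mathcal I)=\PP(\sigma'\le\sigma_\tau,\ \eta'\in\mathcal I).
\]
This is \eqref{eq:exch}.

\textbf{Step 2: localization.} Take $\mathcal I=[\eta_0-\omega,\eta_0+\omega]$. The configuration $\bs^\circ$ is regular with probability at least $1-1/k$. By Lemma \ref{lem:conc}(ii), $G_\eta(|\zeta|>\omega)\le2/k$ for every $\eta$. Hence the values with $|\eta-\eta_0|>2\omega$ contribute $O(1/k)$ to the right side of \eqref{eq:exch}.

For $|\eta-\eta_0|\le2\omega$ and regular $\bs^\circ$, Lemma \ref{lem:stab}(i) shows that $\Pi^\eta$ and $\Pi^{\eta_0}$ are within $\mu=C\Lambda^4\omega$ in total variation. The set between their $\tau$-quantiles of $h$ then has mass at most $\mu$ under either law. It follows that $\sup_E|G_\eta(E)-G_{\eta_0}(E)|\le2\mu+1/k$. By Fubini's theorem,
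\[
\int_{|\eta-\eta_0|\le2\omega}G_{\eta_0}(\mathcal I-\eta)\,d\eta=2\omega\{\tau+O(1/k)\}.
\]
Since $1/(k\omega)=O(\mu)$, identity \eqref{eq:exch} gives, uniformly in $\tau\in(0,1)$,
\begin{equation}\label{eq:avg}
\frac1{2\omega}\int_{\mathcal I}P_\eta(\tau)\,d\eta=\tau+O(\mu).
\end{equation}
The same total variation bound shows that, for $\eta\in\mathcal I$,
\[
P_\eta(\tau-\mu)-1/k\le P_{\eta_0}(\tau)\le P_\eta(\tau+\mu)+1/k .
\]
Average over $\mathcal I$ and apply \eqref{eq:avg} at $\tau\pm\mu$. If one of these values falls outside $(0,1)$, the corresponding half of \eqref{eq:goal} is trivial. This proves \eqref{eq:goal}.\qed

\section{Proof of Proposition \ref{prop:nec}}

Suppose that such estimators $\tilde\theta_n$ exist. Embed each $F$ below in a joint law as in Appendix \ref{app:opt}. We construct distributions $F_j$, with endpoints $\theta^{(j)}$, for which $d(t)=c_jt^\gamma$ on $(0,v_j]$. Start with $\theta^{(0)}=2$ and $c_0=v_0=1$.

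Given $F_j$, let $l=2^{(j+2)/\gamma}$ and $c_{j+1}=c_j(1-l^{-\gamma})$. For large $n$, define $F^{(n)}$ as follows. It has the same quantiles as $F_j$ at tail probabilities $t\ge l/n$, its endpoint is $\theta^{(j)}-c_jn^{-\gamma}$, and $d(t)=c_{j+1}t^\gamma$ for $t\le l/n$. The two pieces agree at $t=l/n$.

Under $F_j$, the likelihood ratio of $F^{(n)}$ for $n$ observations is a product of a binomial$(n,l/n)$ number of i.i.d.\ factors. These have mean one, and their law does not depend on $n$. The ratio thus converges in law to a variable with mean one, and Le Cam's first lemma gives contiguity. Consequently $\tilde\theta_n-\theta^{(j)}=o_p(n^{-\gamma})$ under $F^{(n)}$ as well.

Set $F_{j+1}=F^{(n_{j+1})}$, $v_{j+1}=l/n_{j+1}$ and $e_{j+1}=c_jn_{j+1}^{-\gamma}$. Choose $n_{j+1}$ so large that
\[
\PP_{F_{j+1}}\bigl(|\tilde\theta_{n_{j+1}}-\theta^{(j+1)}|\ge3e_{j+1}/4\bigr)\ge3/4,\qquad v_{j+1}\le v_j/2,
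\]
and, for $j\ge1$, $e_{j+1}\le e_j/5$ and $n_jv_{j+1}\le1/4$.

The quantile functions converge to that of a distribution $F$ with endpoint $\theta_0=2-\sum_ie_i$. For this $F$,
\[
d(t)=c_jt^\gamma-\sum_{i>j}e_i\quad\text{on }[v_{j+1},v_j],
\]
and the sum is at most $2^{-j-1}c_jt^\gamma$. Hence $td'(t)/d(t)\to\gamma$ as $t\to0$, and Assumption \ref{a:ev} holds with $\gamma_F=\gamma$.

Samples of size $n_j$ from $F$ and $F_j$ can be coupled to agree with probability at least $3/4$. Also $|\theta_0-\theta^{(j)}|\le e_j/4$ and $a_{n_j}\le e_j$. Therefore $\PP_F(|\tilde\theta_{n_j}-\theta_0|\ge a_{n_j}/2)\ge1/2$ for all $j\ge1$, a contradiction.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bickel, P. J. and J. K. Ghosh (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. \emph{Annals of Statistics} 18, 1070--1090.

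Cazals, C., J.-P. Florens and L. Simar (2002). Nonparametric frontier estimation: a robust approach. \emph{Journal of Econometrics} 106, 1--25.

Chernozhukov, V. and H. Hong (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} 72, 1445--1480.

Daouia, A., J.-P. Florens and L. Simar (2010). Frontier estimation and extreme value theory. \emph{Bernoulli} 16, 1039--1063.

de Haan, L. and A. Ferreira (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

Dombry, C., S. A. Padoan and S. Rizzelli (2023). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional peaks-over-threshold method. arXiv:2310.06720, version of 2025.

Ghosal, S. (1999). Probability matching priors for non-regular cases. \emph{Biometrika} 86, 956--964.

Hall, P. (1982). On estimating the endpoint of a distribution. \emph{Annals of Statistics} 10, 556--568.

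Hall, P. and J. Z. Wang (2005). Bayesian likelihood methods for estimating the end point of a distribution. \emph{Journal of the Royal Statistical Society B} 67, 717--729.

Ibragimov, I. A. and R. Z. Has'minskii (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

Janssen, A. and R.-D. Reiss (1988). Comparison of location models of Weibull type samples and extreme value processes. \emph{Probability Theory and Related Fields} 78, 273--292.

Liu, X., T. T. Yang and Y. Zhang (2017). Quasi-Bayesian inference for production frontiers. arXiv:1709.08846.

Marohn, F. (1994). Asymptotic sufficiency of order statistics for almost regular Weibull type densities. \emph{Statistics \& Decisions} 12, 385--393.

M\"uller, U. K. and Y. Wang (2017). Fixed-$k$ asymptotic inference about tail properties. \emph{Journal of the American Statistical Association} 112, 1334--1343.

Peng, L. and Y. Qi (2009). Maximum likelihood estimation of extreme value index for irregular cases. \emph{Journal of Statistical Planning and Inference} 139, 3361--3376.

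Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.

Smith, R. L. (1987). Estimating tails of probability distributions. \emph{Annals of Statistics} 15, 1174--1207.

\emph{Tail-based treatment effects under general domains of attraction: an integrated asymptotic framework} (2026). arXiv:2612.21045.

Wang, F., L. Peng, Y. Qi and M. Xu (2019). Maximum penalized likelihood estimation for the endpoint and exponent of a distribution. \emph{Statistica Sinica} 29, 203--224.

Welch, B. L. and H. W. Peers (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{Journal of the Royal Statistical Society B} 25, 318--329.

\endgroup
\end{document}
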